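\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{ex}{Example}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of the Ensemble Controllability Conditions for Time-Varying Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we give a short, self-contained proof of J.-S.~Li's theorem on steering a continuum of time-varying linear systems with one open-loop input. The theorem decides, in terms of the singular system of the input-to-state operator, whether a given initial state can be transferred exactly to a given target in a given time. It also provides the minimum energy control and finite approximations of it. We assume that the operator has a square-integrable kernel, as in Li's proof, or more generally that it is compact. For a square-integrable kernel, our argument needs neither the spectral theorem nor any compactness theorem: one lemma, proved by the Cauchy--Schwarz inequality and dominated convergence, yields two identities from which every assertion follows. If the system matrices are merely square-integrable, the same proof applies in a weighted state space. An ensemble of harmonic oscillators shows that the conditions characterize exact transfer and not approximate transfer.
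\end{abstract}

\section{Introduction}

A radio frequency pulse in a magnetic resonance experiment acts at once on a vast number of spins. These spins differ in their natural frequencies and in the field strength they experience, yet the pulse must bring all of them to prescribed states. Ensemble control grew out of this design problem \cite{LK1,LK2}. Its basic linear model is the family
\begin{equation}\label{eq:sys}
\frac{d}{dt}X(t,s)=A(t,s)X(t,s)+B(t,s)v(t),\qquad 0\le t\le T,\quad s_1\le s\le s_2,
\end{equation}
in which the input $v$ may not depend on the parameter $s$.

Li \cite[Theorem 2]{Li} reduced the state transfer problem for \eqref{eq:sys} to an integral equation $Lv=\xi$. He then expressed both its solvability and the minimum energy control through the singular system of $L$. This result underlies the numerical method of Zlotnik and Li \cite{ZL}. For time-invariant ensembles, later work has concentrated on approximate controllability; see \cite{DS}, which builds on \cite{Triggiani}.

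As Li points out, the solvability condition is Picard's criterion \cite{Picard}, which rests on Schmidt's expansion of a kernel \cite{Schmidt}. The proof in \cite{Li} follows the standard route \cite{Kress,EHN,Clason}. One shows that $L$ is compact, applies the spectral theorem to $L^*L$, derives the singular value expansion, and then treats solvability and minimality. The last stage is short because the difficulty lies in the earlier ones. The most economical treatments of those stages that we know obtain an eigenvector as the limit of a convergent subsequence of a maximizing sequence \cite{RN,Garrett}. They therefore need a compactness theorem, either for the operator or for the unit ball in the weak topology.

Our proof constructs no eigenvector. We restrict $L$ to the orthogonal complement of whatever singular vectors it has. If the restriction were nonzero, the absence of eigenvectors there would force an entire maximizing sequence to tend weakly to zero, and dominated convergence rules this out. For a square-integrable kernel, this single step replaces the compactness proof, the spectral theorem and the expansion theorem. The remaining assertions, including minimality, follow from Pythagoras' theorem.

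The ingredients are classical. Passing to the complement of all eigenvectors is a standard device \cite{RN}. So is applying the Cauchy--Schwarz inequality to a semidefinite form along a maximizing sequence \cite[Section 6.4]{Brezis}. Weakly null sequences of approximate eigenvectors go back to Weyl \cite{Weyl}. The dominated convergence step is folklore, and the diagonal form of the residual is familiar from least squares. Our contribution is the shorter proof obtained by combining them, which we have not seen elsewhere.

Section~\ref{sec:basics} fixes the setting and the meaning of controllability. Section~\ref{sec:main} states and proves the theorem. Section~\ref{sec:osc} applies it to harmonic oscillators, and the Appendix records routine bounds on the transition matrix.

\section{Basics of Linear Ensemble Systems}\label{sec:basics}

Throughout, $T>0$ is fixed. The matrices $A$ and $B$ have sizes $n\times n$ and $n\times m$, and their entries are square-integrable on $[0,T]\times[s_1,s_2]$. Scalars may be real or complex. Controls belong to $\cH_1=L_2^m[0,T]$, and initial and target states belong to $\cH_2=L_2^n[s_1,s_2]$. Inner products are linear in the first argument. We write $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\mathcal R$ and $\mathcal N$ for range and null space.

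\begin{defn}\label{def:control}
The ensemble \eqref{eq:sys} is \emph{controllable from $X_0$ to $X_F$} if some $v\in\cH_1$ takes $X(0,\cdot)=X_0$ to a state with $X(T,s)=X_F(s)$ for almost every $s$.
\end{defn}

\begin{rmk}\label{rmk:meaning}
This is the sense in which \cite[Theorem 2]{Li} is proved: its conditions refer to one pair $X_0,X_F$, and its proof concerns exact transfer. The same paper also uses the term ``ensemble controllable'' for approximate transfer between all pairs. With that meaning, the necessity of condition (i) below is false, as Section~\ref{sec:osc} shows. Corollary~\ref{cor:approx} gives the criterion for approximate transfer.
\end{rmk}

\section{Singular Systems and Ensemble Controllability}\label{sec:main}

Let $\Phi$ be the transition matrix of $\dot X=A(t,s)X$, and put
\[
h(s,t)=\Phi(0,t;s)B(t,s),\qquad
\kappa(s)=\Big(\int_0^T|h(s,t)|^2\,dt\Big)^{1/2}.
\]
The kernel $h$ is measurable, and $\kappa$ is finite almost everywhere (see the Appendix). Define
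\[
(Lv)(s)=\int_0^T h(s,t)v(t)\,dt,\qquad \xi(s)=\Phi(0,T;s)X_F(s)-X_0(s).
\]
Variation of constants gives
\begin{equation}\label{eq:voc}
X(T,s)-X_F(s)=\Phi(T,0;s)\big[(Lv)(s)-\xi(s)\big].
\end{equation}
Since $\Phi(T,0;s)$ is invertible, $v$ accomplishes the transfer exactly when $Lv=\xi$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:dom}
|(Lv)(s)|\le\kappa(s)\,\|v\|.
\end{equation}
We assume that $\xi\in\cH_2$ and that one of the following holds:
\begin{enumerate}
\item[(H1)] $\kappa$ is square-integrable;
\item[(H2)] $L$ is a compact operator from $\cH_1$ to $\cH_2$.
\end{enumerate}
In either case $L:\cH_1\to\cH_2$ is bounded, so it has an adjoint $L^*$.

These assumptions take nothing away from \cite{Li}. There, $\xi$ is treated as an element of $\cH_2$, (H1) is used to prove compactness, and singular systems are defined only under (H2). Both (H1) and $\xi\in\cH_2$ are automatic when $A$ is bounded (see the Appendix). Corollary~\ref{cor:weight} covers all remaining cases.

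\begin{defn}\label{def:sing}
For every $\lambda>0$, choose an orthonormal basis of $\mathcal N(L^*L-\lambda I)$. These spaces are mutually orthogonal and $\cH_1$ is separable, so the chosen vectors form a finite or countable orthonormal family $\mu_1,\mu_2,\ldots$, listed in any order. Write $L^*L\mu_j=\sigma_j^2\mu_j$ with $\sigma_j>0$, and set $\nu_j=L\mu_j/\sigma_j$. We call $(\sigma_j,\mu_j,\nu_j)$ a \emph{singular system} of $L$.
\end{defn}

The $\nu_j$ are orthonormal, since $\ip{L\mu_i}{L\mu_j}=\sigma_i^2\delta_{ij}$, and $L^*\nu_j=\sigma_j\mu_j$. This is therefore the usual notion. The definition presupposes no completeness, and not even that the family is nonempty. All sums below run over the indices that occur.

\begin{thm}[Li]\label{thm:main}
Assume $\xi\in\cH_2$ and either (H1) or (H2). Let $(\sigma_j,\mu_j,\nu_j)$ be a singular system of $L$, and put $\xi_j=\ip{\xi}{\nu_j}$. The ensemble \eqref{eq:sys} is controllable from $X_0$ to $X_F$ if and only if
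\[
{\rm (i)}\quad \sum_j\frac{|\xi_j|^2}{\sigma_j^2}<\infty
\qquad\text{and}\qquad
{\rm (ii)}\quad \xi\in\overline{\mathcal R(L)}.
\]
When these conditions hold, put
\[
u=\sum_j\frac{\xi_j}{\sigma_j}\,\mu_j,\qquad
u_N=\sum_{j\le N}\frac{\xi_j}{\sigma_j}\,\mu_j .
\]
Then $Lu=\xi$, and $\|u\|<\|v\|$ for every other solution $v$ of $Lv=\xi$. For every $\varepsilon>0$ there is an $N(\varepsilon)$ such that $\|\xi-Lu_N\|\le\varepsilon$ for all $N\ge N(\varepsilon)$. Moreover, $u_N$ minimizes both $\|\xi-Lv\|$ and $\|u-v\|$ over $v\in\operatorname{span}\{\mu_j:j\le N\}$.
\end{thm}

The hypothesis in \cite{Li} that each individual system is controllable is not needed. The proof requires one lemma.

\subsection{Preliminaries}

\begin{lem}\label{lem:key}
Under (H1) or (H2), $L$ vanishes on $M=\{v\in\cH_1:\ip{v}{\mu_j}=0\text{ for all }j\}$.
\end{lem}

{\it Proof.} Suppose that the norm $\sigma$ of $L|_M$ is positive. Choose unit vectors $v_k\in M$ with $\|Lv_k\|\to\sigma$, and let $S=\sigma^2I-L^*L$.

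The operator $S$ is self-adjoint and has every $\mu_j$ as an eigenvector, so $S(M)\subset M$. It is injective on $M$, because $\mathcal N(S)\subset M^\perp$ by Definition~\ref{def:sing}. Hence $S(M)$ is dense in $M$: if $f\in M$ is orthogonal to $S(M)$, then $Sf\in M\cap M^\perp=\{0\}$, and so $f=0$.

The form $\ip{Sv}{v}=\sigma^2\|v\|^2-\|Lv\|^2$ is nonnegative on $M$ and tends to zero along $v_k$. The Cauchy--Schwarz inequality for this form gives
\[
|\ip{v_k}{Sy}|^2\le\ip{Sv_k}{v_k}\,\ip{Sy}{y}\longrightarrow0\qquad(y\in M).
\]
Since $S(M)$ is dense in $M$ and the $v_k$ are unit vectors in $M$, it follows that
\begin{equation}\label{eq:weak}
\ip{v_k}{f}\to0\qquad\text{for every }f\in M\oplus M^\perp=\cH_1 .
\end{equation}

Assume (H1). Taking for $f$ the conjugated rows of $h(s,\cdot)$ shows that $(Lv_k)(s)\to0$ for almost every $s$. By \eqref{eq:dom}, $|Lv_k|\le\kappa$. Dominated convergence gives $\sigma=\lim\|Lv_k\|=0$, a contradiction.

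Under (H2), a subsequence of $Lv_k$ has a limit $g$. Along it, \eqref{eq:weak} gives $\sigma^2=\|g\|^2=\lim\ip{v_k}{L^*g}=0$, again a contradiction. \hfill$\Box$

\medskip
{\it Proof of Theorem~\ref{thm:main}.} Let $\xi^\perp=\xi-\sum_j\xi_j\nu_j$, which is orthogonal to every $\nu_j$. The elements of $\cH_1$ are exactly the vectors $v=\sum_ja_j\mu_j+v^\perp$ with $\sum_j|a_j|^2<\infty$ and $v^\perp\in M$. By Lemma~\ref{lem:key} and continuity, $Lv=\sum_j\sigma_ja_j\nu_j$. Pythagoras' theorem now gives
\begin{equation}\label{eq:id}
\|Lv-\xi\|^2=\sum_j|\sigma_ja_j-\xi_j|^2+\|\xi^\perp\|^2,\qquad
\|v\|^2=\sum_j|a_j|^2+\|v^\perp\|^2 .
\end{equation}
The finite sum $u_N$ is defined for every $\xi\in\cH_2$, and as $N$ grows,
\begin{equation}\label{eq:tail}
\|Lu_N-\xi\|^2=\sum_{j>N}|\xi_j|^2+\|\xi^\perp\|^2\ \downarrow\ \|\xi^\perp\|^2 .
\end{equation}
By \eqref{eq:id} and \eqref{eq:tail}, the distance from $\xi$ to $\mathcal R(L)$ is $\|\xi^\perp\|$. Thus (ii) says that $\xi^\perp=0$.

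{\it Necessity and sufficiency:} By \eqref{eq:id}, $Lv=\xi$ if and only if $\xi^\perp=0$ and $a_j=\xi_j/\sigma_j$ for all $j$. The first requirement is (ii). The second can be met by a square-summable sequence exactly when (i) holds.

{\it Optimality:} The solutions are therefore the vectors $u+v^\perp$ with $v^\perp\in M$. Their squared norm is $\|u\|^2+\|v^\perp\|^2$, which is least only for $v^\perp=0$.

{\it Truncation:} Since $\xi^\perp=0$, \eqref{eq:tail} provides $N(\varepsilon)$. When $a_j=0$ for $j>N$, the residual in \eqref{eq:id} is least for $a_j=\xi_j/\sigma_j$, $j\le N$. Finally, $u_N$ is the orthogonal projection of $u$ onto $\operatorname{span}\{\mu_j:j\le N\}$. \hfill$\Box$

\begin{rmk}
Under (H1), the proof uses only orthogonal projections and expansions, the adjoint, the Cauchy--Schwarz inequality and dominated convergence. It extracts no subsequence, and it does not need the singular values to be ordered, to have finite multiplicity or to tend to zero. It also avoids the minimum norm theorem for operators with closed range that is invoked in \cite{Li}. The hypothesis of that theorem fails for compact operators of infinite rank.
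\end{rmk}

\begin{cor}\label{cor:approx}
Under the assumptions of Theorem~\ref{thm:main}, $\|Lu_N-\xi\|\to0$ if and only if (ii) holds, whether or not (i) holds. If $A$ is bounded, (ii) is necessary and sufficient for steering $X_0$ arbitrarily close to $X_F$ in $\cH_2$ at time $T$.
\end{cor}

{\it Proof.} The first statement is \eqref{eq:tail}. For bounded $A$, both $\Phi(T,0;s)$ and its inverse are bounded uniformly in $s$, so the second follows from \eqref{eq:voc}. \hfill$\Box$

\medskip
Square-integrability of $A$ and $B$, the only regularity required in the statement of \cite[Theorem 2]{Li}, does not by itself make $L$ an operator into $\cH_2$.

\begin{ex}
Let $n=m=1$, $0<s\le1$, $A=-s^{-1/3}$ and $B=1$. For the input $v\equiv1$,
\[
(Lv)(s)=s^{1/3}\big(e^{Ts^{-1/3}}-1\big),
\]
which is not square-integrable.
\end{ex}

A change of norm handles all such cases.

\begin{cor}\label{cor:weight}
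Assume only that $A$, $B$, $X_0$ and $X_F$ are square-integrable, and let $w=(1+\kappa^2+|\xi|^2)^{-1}$. Then all conclusions of Theorem~\ref{thm:main} hold when the singular system, the closure in (ii) and the residual norm are taken with $L_2^n([s_1,s_2],w\,ds)$ in place of $\cH_2$.
\end{cor}

{\it Proof.} Since $w>0$ almost everywhere, the equation $Lv=\xi$ keeps its meaning. Both $\kappa$ and $\xi$ are square-integrable for $w\,ds$. The proofs under (H1) apply verbatim to this measure. \hfill$\Box$

\section{An Ensemble of Harmonic Oscillators}\label{sec:osc}

In complex notation, the oscillators studied in \cite{Li} obey
\[
\dot p(t,\omega)=i\omega\,p(t,\omega)+v(t),\qquad \omega_1\le\omega\le\omega_2,
\]
where $\omega_1<\omega_2$ and $v$ is complex-valued. Here $h(\omega,t)=e^{-i\omega t}$ and $\kappa^2=T$, so (H1) holds.

Suppose that $g\in\cH_2$ is orthogonal to $\mathcal R(L)$. Then
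\[
(L^*g)(t)=\int_{\omega_1}^{\omega_2}e^{i\omega t}g(\omega)\,d\omega
\]
vanishes on $[0,T]$. This integral is an entire function of $t$, so it vanishes identically, and $g=0$ by uniqueness of the Fourier transform. Hence (ii) holds for every $\xi$. By Corollary~\ref{cor:approx}, any state can be steered arbitrarily close to any other in $\cH_2$, in any time $T>0$.

Now let $X_0=0$, and let $X_F$ be the indicator function of the left half of $[\omega_1,\omega_2]$. Every state reached from $0$ is continuous in $\omega$, so none equals $X_F$ almost everywhere. By Theorem~\ref{thm:main}, condition (i) fails for this pair, whatever the value of $T$. Thus (i) is not necessary for approximate transfer, as asserted in Remark~\ref{rmk:meaning}.

\section{Conclusion}

For an input-to-state operator that has a square-integrable kernel or is compact, Lemma~\ref{lem:key} and the identities \eqref{eq:id} give the conditions for exact transfer, the minimum energy control and its truncation error. The identities also separate the roles of the two conditions. Condition (ii) says that the residual $\|Lv-\xi\|$ can be made arbitrarily small, and (i) then says that it can be made zero with finite energy.

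\appendices
\section{}

We verify the properties of $\Phi$ and $h$ used above. By Fubini's theorem, for almost every $s$ we have $B(\cdot,s)\in L_2$ and
\[
a(s)=\int_0^T|A(t,s)|\,dt<\infty .
\]
For such $s$, the matrices $\Phi(t,0;s)$ and $\Phi(0,t;s)$ solve $\dot Y=AY$ and $\dot Z=-ZA$, respectively, with initial value $I$. Each is the sum of its Peano--Baker series. The $k$th term of either series is a $k$-fold iterated integral, which is measurable in $(t,s)$ and has operator norm at most $a(s)^k/k!$. Both matrices are therefore measurable, with operator norm at most $e^{a(s)}$. Consequently, $h$ is measurable and
\[
\kappa(s)^2\le e^{2a(s)}\int_0^T|B(t,s)|^2\,dt<\infty .
\]
If $A$ is bounded, then so is $a$. In that case (H1) holds, $\xi\in\cH_2$, and $\Phi(T,0;s)$ and its inverse are bounded uniformly in $s$.

\end{document}
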